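# Learning CP-nets by Completion: the Sample Complexity of Strong Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CP-net describes only part of a user's ranking of outcomes. It is *weakly* consistent with a set of comparisons if each comparison holds in some completion of the network, and *strongly* consistent if all of them hold in the same completion. We show that, in distribution-free passive learning over $n$ binary attributes, these two notions have exponentially different sample complexities. Suppose that the user's ranking is a completion of a separable CP-net, an object described by $n$ bits. Then $O(n/\epsilon)$ random examples suffice to find a separable CP-net that is weakly consistent with all but a fraction $\epsilon$ of the distribution. For strong consistency and $\epsilon\le 1/40$, we prove that $\Theta(2^n/\epsilon)$ examples are necessary and sufficient, even if the learner may output any complete consistent CP-net. With $o(2^n)$ examples, a learner that outputs separable CP-nets cannot guarantee any constant error below $1/2$. Finally, the two notions of error coincide for separable targets and hypotheses when compared outcomes differ on at most two attributes, whereas three attributes already force $2^{n-O(n/\log n)}$ examples.

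## 1 Introduction

A customer is comparing laptops. She prefers a matte model with a large battery and a small disk to a glossy model with a small battery and a large disk. She also prefers a matte model with a small battery and a large disk to a glossy model with a large battery and a small disk. Could it be that, other things being equal, she likes large batteries, large disks and *glossy* screens? The first choice does not exclude this, since she may care mostly about the battery. Neither does the second, since she may care mostly about the disk. Together, however, the two choices and the preference for glossy screens form a cycle. The hypothesis survives each observation separately, yet no ranking that obeys it explains both.

This distinction was formalized for conditional preference networks, or *CP-nets* [6], by Lang and Mengin [15] and by Chevaleyre, Koriche, Lang, Mengin and Zanuttini [10]. In their terms, our hypothesis is *weakly* but not *strongly* consistent with the observations. Strong consistency is the natural requirement when all examples come from one user with one ranking. For separable CP-nets, where no attribute depends on another, the two notions have the same computational complexity: deciding whether a consistent network exists is NP-complete in both cases [10, Propositions 13 and 14]. That study does not say how many examples are needed before a consistent network can be trusted.

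Sample bounds are available for a different task, where the hypothesis has to *entail* the comparisons. The VC-dimension of CP-nets is estimated in [10,14] and, more precisely, by Alanazi, Mouhoub and Zilles [1], and PAC algorithms are given in [10,12]. In that setting, the number of examples needed is at most linear in the description length of the hypotheses. The same holds for weak consistency. To our knowledge, no sample bound for strong consistency has been published.

The closest techniques come from property testing. Bender and Ron [2] obtain lower bounds for testing acyclicity by comparing layered digraphs with random ones. Czumaj, Peng and Wang [11] have recently reached near-linear bounds in the bounded-degree model by hiding a cyclic core of high girth. Chen, Fei and Patel [8] test total orders using both samples and queries. Blais, Ferreira Pinto and Harms [4] show that, for many Boolean classes, testing from samples is nearly as hard as learning, and a tight bound for halfspaces appears in [9]. These results separate data that fit a class from data that do not. In our problem the data always fit, and the learner has to find out which hypothesis they fit. We share with [11] the use of high girth to conceal global structure. Where [11] counts embeddings of the observed forest, we use a switching argument, which loses only a constant factor.

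In this paper we show that the polynomial sample bounds of [10] cannot be extended to strong consistency, even for separable CP-nets. Call *strong error* of a complete CP-net the error of its best completion. For a user whose ranking completes a separable CP-net over $n$ binary attributes, and for an unknown distribution of examples, we obtain the following results.

- Reaching strong error $\epsilon\le1/40$ takes $\Theta(2^n/\epsilon)$ examples. The lower bound allows any complete consistent CP-net as output and unlimited computation.
- With separable hypotheses, every constant strong error below $1/2$ takes $\Theta(2^n)$ examples, while every constant above $1/2$ takes $O(1)$.
- If compared outcomes differ on at most two attributes, then $O(n/\epsilon)$ examples and polynomial time suffice. If they may differ on three, then $2^{n-O(n/\log n)}/\epsilon$ examples are needed for $\epsilon\le 1/40$.

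It is unsurprising that learning the *ranking* is expensive, since a separable CP-net leaves exponentially many outcomes mutually incomparable. But our learner only has to output $n$ bits, and it is credited with the best completion, which it need not find. Our results say that this takes as many examples, up to a constant factor, as learning an arbitrary ranking of all $2^n$ outcomes. By contrast, $n$ swap membership queries identify the $n$ bits exactly.

Section 2 recalls CP-nets and their completions. Section 3 defines the two errors and gives upper bounds. Section 4 constructs the hard instances, and Section 5 derives the lower bounds and examines short comparisons. Section 6 lists some open problems.

## 2 CP-nets and their completions

We consider $n$ binary attributes, so the set of *outcomes* is $\mathcal V=\{0,1\}^n$. The *width* of a pair of outcomes is the number of attributes on which they differ, and a *swap* is a pair of width 1. We write $[m]$ for $\{1,\dots,m\}$, and $\log$ for the logarithm in base 2.

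A *complete CP-net* $N$ gives each attribute a set of parent attributes and, for each assignment to the parents, a preferred value. It thereby orients every swap. We write $\succ_N$ for the transitive closure of this orientation. The network is *consistent* if $\succ_N$ is irreflexive, which is always the case when its parent graph is acyclic [6]. A *completion* of $N$ is a linear order on $\mathcal V$ that contains $\succ_N$.

All CP-nets in this paper are complete and consistent. Some such requirement is needed, because every ranking is a completion of the network with empty tables.

A CP-net is *separable* if no attribute has a parent. It is then determined by its best outcome $\boldsymbol t$, and we denote it by $N_{\boldsymbol t}$. For distinct outcomes, $\boldsymbol x\succ_{N_{\boldsymbol t}}\boldsymbol y$ holds exactly when $\boldsymbol x$ agrees with $\boldsymbol t$ wherever $\boldsymbol x$ and $\boldsymbol y$ differ.

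An *example* is a pair $(\boldsymbol x,\boldsymbol y)$ of distinct outcomes, read as "$\boldsymbol x$ is preferred to $\boldsymbol y$". Since the user's ranking is linear, a negative example is just a reversed positive one, so labels are unnecessary.

**Definition 1 ([10,15]).** *A set $\mathcal T$ of examples is* weakly consistent *with $N$ if each example belongs to some completion of $N$, or equivalently, if $\boldsymbol y\succ_N\boldsymbol x$ holds for no $(\boldsymbol x,\boldsymbol y)\in\mathcal T$. It is* strongly consistent *with $N$ if some completion of $N$ contains $\mathcal T$.*

## 3 Learning by completion: which error?

### 3.1 Weak and strong error

An *instance* consists of a linear order $\succ$ on $\mathcal V$, called the *target*, and a distribution $\mathcal D$ over pairs $(\boldsymbol x,\boldsymbol y)$ with $\boldsymbol x\succ\boldsymbol y$. It is *separable* if the target is a completion of a separable CP-net. Its *width* is the largest width of a pair in the support of $\mathcal D$. The learner knows neither the target nor $\mathcal D$, and receives independent examples drawn from $\mathcal D$.

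**Definition 2.** *The* weak error *and the* strong error *of a CP-net $N$ on an instance are*

$$\mathrm{werr}(N)=\Pr_{(\boldsymbol x,\boldsymbol y)\sim\mathcal D}[\boldsymbol y\succ_N\boldsymbol x],\qquad \mathrm{serr}(N)=\min_{\succ'}\ \Pr_{(\boldsymbol x,\boldsymbol y)\sim\mathcal D}[\boldsymbol y\succ'\boldsymbol x],$$

*where $\succ'$ ranges over the completions of $N$.*

Each error is the least probability mass to be discarded so that the remaining examples are consistent with $N$ in the corresponding sense. Clearly $\mathrm{werr}(N)\le\mathrm{serr}(N)$, and both vanish if the target completes $N$.

*Example 1.* The laptop scenario has the examples $(110,001)$ and $(101,010)$. Let $\mathcal D$ be uniform on them, and let the target rank outcomes by their number of ones, with ties broken arbitrarily. The network $N_{011}$ has weak error 0. Its strong error is $1/2$, because of the cycle
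$$110\succ 001\succ_{N_{011}}101\succ010\succ_{N_{011}}110 .$$

**Definition 3.** *The* strong sample complexity *$m_{\mathcal N}(\epsilon)$ of a class $\mathcal N$ of CP-nets is the least $m$ for which some learner has the following property. On every instance whose target completes a member of $\mathcal N$, given $m$ examples, it outputs with probability at least $2/3$ a member of $\mathcal N$ of strong error at most $\epsilon$.*

Learners may be randomized, and their running time is unrestricted unless we say otherwise.

### 3.2 Upper bounds

Weak error is handled by the usual counting argument. A network of weak error greater than $\epsilon$ is weakly consistent with $m$ examples with probability at most $e^{-\epsilon m}$. A union bound gives the following standard fact.

**Proposition 1.** *If $m\ge(\ln|\mathcal N|+\ln(1/\delta))/\epsilon$, then with probability at least $1-\delta$, every member of $\mathcal N$ that is weakly consistent with $m$ random examples has weak error at most $\epsilon$.*

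This argument does not apply to strong error, which is not an average of losses on single examples. We use instead the stable compression argument of Bousquet, Hanneke, Moran and Zhivotovskiy [5].

Let $\mathcal T$ be strongly consistent with $N$. Form the acyclic digraph whose arcs are the examples of $\mathcal T$ and the swaps as oriented by $N$, all directed from better to worse. The *height* of an outcome is the length of a longest path starting from it. Ranking outcomes by height, with a fixed rule for ties, gives a completion $\succ_{N,\mathcal T}$ of $N$ that contains $\mathcal T$. For each outcome of positive height, select one arc that starts a longest path. At most $2^n$ examples are selected. Any $\mathcal T'\subseteq\mathcal T$ containing them gives the same heights, and hence the same order.

Now let $m$ be a multiple of $2^{n+1}$, and cut the sample $\mathcal T$ into $2^{n+1}$ equal groups. By the above, $\succ_{N,\mathcal T}$ equals $\succ_{N,\mathcal T'}$ for some union $\mathcal T'$ of $2^n$ groups, and this order contains the other $m/2$ examples. For a fixed $N$ and a fixed choice of groups, the order $\succ_{N,\mathcal T'}$ is independent of those other examples. The probability that it is defined, has error greater than $\epsilon$, and contains them is therefore at most $e^{-\epsilon m/2}$. There are at most $|\mathcal N|\,4^{2^n}$ choices. Rounding $m$ down to a multiple of $2^{n+1}$, we obtain the next result.

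**Proposition 2.** *If*
$$m\ge 2^{n+1}+\frac2\epsilon\Big(2^n\ln4+\ln|\mathcal N|+\ln\frac1\delta\Big),$$
*then with probability at least $1-\delta$, every member of $\mathcal N$ that is strongly consistent with $m$ random examples has strong error at most $\epsilon$.*

An acyclic CP-net is determined, up to equivalence, by a topological order and $1+2+\dots+2^{n-1}$ table entries. So there are at most $n!\,2^{2^n}$ of them, and $m_{\mathcal N}(\epsilon)=O(2^n/\epsilon)$ for every class of acyclic CP-nets.

Errors above $1/2$ are easy to reach. Fix a completion of $N_{1\cdots1}$. Its reverse is a completion of $N_{0\cdots0}$, and the errors of the two orders add up to 1. By Hoeffding's inequality, choosing the better one on $O(1/\gamma^2)$ examples gives strong error at most $1/2+\gamma$ with probability at least $2/3$.

## 4 A family of hard instances

Fix integers $k\ge1$ and $q\ge10$, and let $\eta=1/q$. We write an outcome as $\boldsymbol{uz}$, where $\boldsymbol u\in\{0,1\}^k$ and where $\boldsymbol z\in\{0,1\}^{n-k}$ is called its *context*. The target will complete $N_{\boldsymbol s1\cdots1}$ for a secret $\boldsymbol s\in\{0,1\}^k$. We write $|\boldsymbol u|_{\boldsymbol s}$ for the number of positions on which $\boldsymbol u$ agrees with $\boldsymbol s$.

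The examples are obtained by joining many copies of one sparse random pattern. The secret only affects how the copies are joined. We shall see that a small sample reveals almost nothing about this, although a wrong guess of the secret conflicts with a large part of the distribution.

### 4.1 The pattern

Let $K$ be a multiple of $q$. The elements of $[K]$ are called *nodes*, and those of $\Omega=[K]\times\{0,1\}^k$ are called *ports*. A set $E\subseteq\Omega\times\Omega$ of *arcs* defines an undirected multigraph $B$ on $[K]$, with one edge $ij$ for each arc $((i,\boldsymbol u),(j,\boldsymbol v))$. We identify each arc with its edge. Loops and parallel edges count as cycles of length 1 and 2. The pattern we need is provided by the deletion method of Erdős [13].

**Proposition 3.** *There are constants $d,\Delta,\alpha>0$, depending only on $k$ and $q$, such that for all large $K$, with $r=\lfloor\alpha\log K\rfloor$, some set $E$ of arcs satisfies $K\le|E|\le dK$ and:*

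1. *$B$ has maximum degree at most $\Delta$ and no cycle of length at most $2r+1$;*
2. *for all $S,T\subseteq\Omega$, we have $|E\cap(S\times T)|\ge\big(|S||T|/|\Omega|^2-\eta^2\big)|E|$.*

*Proof.* Let $\beta=\eta^2/2$, $d=2^k/\beta^2$, $\Delta=2+32d/\beta$ and $\alpha=1/(4\log(2d))$. Draw $dK$ arcs independently and uniformly from $\Omega\times\Omega$.

For fixed $S$ and $T$, Hoeffding's inequality shows that the fraction of arcs in $S\times T$ is below $|S||T|/|\Omega|^2-\beta$ with probability at most $e^{-2\beta^2dK}=e^{-2|\Omega|}$. There are $4^{|\Omega|}$ pairs $(S,T)$, so with probability $1-o(1)$ this happens for none of them.

Given one arc, the other arcs contribute at most $2d$ in expectation to the degree of each of its end nodes. So the arc meets a node of degree greater than $\Delta$ with probability at most $4d/(\Delta-2)=\beta/8$. With probability at least $3/4$, there are at most $\beta dK/2$ such arcs.

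The expected number of cycles of length $g$ is at most $(2dK)^gK^gK^{-2g}=(2d)^g$. Summing over $g\le2r+1$ gives at most $4d^2\sqrt K$. With probability $1-o(1)$, there are at most $\beta dK/2$ such cycles.

Take a draw with all three properties. Delete the arcs that meet a node of degree greater than $\Delta$, and one arc from each short cycle. At most $\beta dK$ arcs are lost, so $|E|\ge K$ and item 1 holds. At least $(|S||T|/|\Omega|^2-2\beta)dK$ arcs remain in $S\times T$, which gives item 2. ∎

### 4.2 Wirings and targets

Fix such a pattern, and put
$$C=k+1,\qquad R=(r+1)C,\qquad L=2qR,\qquad H=L+2R .$$
A *cell* is a pair $(i,h)\in[K]\times[H]$, thought of as the copy of node $i$ at *level* $h$. The first $R$ levels are the *bottom* levels, the next $L$ are the *middle* levels, and the last $R$ are the *top* levels. Let
$$A=\{R+1,\dots,R+L+C\},\qquad A'=\{R-C+1,\dots,R+L\}.$$
Thus $A$ consists of the middle levels and $C$ top levels, while $A'$ consists of the middle levels and $C$ bottom levels.

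**Definition 4.** *A* wiring *$\pi$ assigns to each arc $e\in E$ a bijection $\pi_e:\{C+1,\dots,H\}\to[H-C]$ such that $\pi_e(h)=h-C$ whenever $h\notin A$. For $e=((i,\boldsymbol u),(j,\boldsymbol v))$ and $C<h\le H$, the* link *$(e,h)$ goes from cell $(i,h)$ to cell $(j,\pi_e(h))$. We say that it lies* above *$e$.*

In other words, a wiring freely chooses a bijection from $A$ to $A'$ for each arc, and all wirings agree elsewhere.

To turn links into examples, we fix $G$ disjoint sets of contexts, called *blocks*. Each block consists of $KH$ contexts with the same number of ones. The blocks will be specified in Section 5. A *placement* $\varphi$ chooses, for each block, a bijection from the cells to that block. When the block is understood, we also write $\varphi$ for this bijection. In each block, the link $(e,h)$ above $e=((i,\boldsymbol u),(j,\boldsymbol v))$ gives the example
$$\big(\,\boldsymbol u\,\varphi(i,h),\ \ \boldsymbol v\,\varphi(j,\pi_e(h))\,\big).$$
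Let $\mathcal D_{\pi,\varphi}$ be uniform over these examples. Their number $M=G|E|(H-C)$ satisfies
$$GKH/2\le M\le d\,2^n. \tag{1}$$

We next associate a wiring $\pi^{\boldsymbol s}$ with each secret $\boldsymbol s$. For $e=((i,\boldsymbol u),(j,\boldsymbol v))$, let
$$\sigma_e=|\boldsymbol u|_{\boldsymbol s}-|\boldsymbol v|_{\boldsymbol s}-1,$$
so that $|\sigma_e|\le C$. Set $\pi^{\boldsymbol s}_e(h)=h+\sigma_e$ whenever both $h$ and $h+\sigma_e$ are middle levels. Send the other $|\sigma_e|$ middle levels to distinct bottom levels of $A'$. Finally, send the $C$ top levels of $A$ to the $C$ levels of $A'$ that are still free.

These examples come from a separable instance. To see this, give the outcome $\boldsymbol u\,\varphi(i,h)$ the *key*
$$(1,h,|\boldsymbol u|_{\boldsymbol s}),\qquad(2,h+|\boldsymbol u|_{\boldsymbol s},0),\qquad\text{or}\qquad(3,h,|\boldsymbol u|_{\boldsymbol s}),$$
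according as $h$ is a bottom, middle or top level. Keys are compared lexicographically. In every example, the first outcome has the larger key. For a link between middle levels, this follows from
$$h+|\boldsymbol u|_{\boldsymbol s}=(h+\sigma_e)+|\boldsymbol v|_{\boldsymbol s}+1.$$
Any other link either goes from a higher to a lower one of the three parts, or goes down $C$ levels inside the top or the bottom.

For the purpose of ranking, regard each context outside the blocks as a block of its own, whose outcomes have key $|\boldsymbol u|_{\boldsymbol s}$. Rank outcomes first by the number of ones in their context, then by block in a fixed order, then by key, breaking the remaining ties arbitrarily. This order contains all the examples. Changing a context attribute from 0 to 1 improves an outcome, and so does making one of the first $k$ attributes agree with $\boldsymbol s$. We have shown the following.

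**Proposition 4.** *For all $\boldsymbol s$ and $\varphi$, some completion of $N_{\boldsymbol s1\cdots1}$ contains the support of $\mathcal D_{\pi^{\boldsymbol s},\varphi}$.*

Each example compares two distinct contexts with the same number of ones. Hence all $2^k$ networks $N_{\boldsymbol s'1\cdots1}$ have weak error 0, whatever the secret.

### 4.3 All wirings look alike

In a *Poisson sample of intensity $p$*, each link of each block receives an independent multiplicity, which is Poisson with mean $p$. Let $P_\pi$ be the law of the resulting multiset of examples when the placement is uniformly random.

We compare two wirings by exchanging the heads of two links at a time. Such an exchange can be concealed by also exchanging the parts of the sample attached to the two heads. The idea of exchanging two configurations over a finite cluster is familiar from disagreement percolation [3].

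**Proposition 5.** *For any wirings $\pi$ and $\pi'$, the total variation distance between $P_\pi$ and $P_{\pi'}$ is at most $M(2p\Delta)^r$.*

*Proof.* The blocks are independent, and one can pass from $\pi$ to $\pi'$ by at most $|E||A|\le|E|(H-C)$ transpositions. It is therefore enough to prove the bound $(2p\Delta)^r$ for a single block, when $\pi'$ is obtained from $\pi$ by exchanging $\pi_e(h_1)$ and $\pi_e(h_2)$ for one arc $e$ and two distinct levels $h_1,h_2\in A$. Let $e$ go from node $i$ to node $j$, and let $\kappa_1=(j,\pi_e(h_1))$ and $\kappa_2=(j,\pi_e(h_2))$.

*Two copies of a tree.* Let $\Theta$ be the subgraph of $B-e$ induced by the nodes within distance $r$ of $j$ in $B-e$. Since $B$ has no cycle of length at most $2r+1$, the graph $\Theta$ is a tree and does not contain $i$. Root it at $j$.

A cell whose level lies in $\{C+1,\dots,H-C\}$ meets exactly one link above each edge of $B$ at its node. Moreover, every link either has both ends at levels in $A\cup A'$ or changes the level by $C$. A walk of at most $r-1$ links from $\kappa_1$ or $\kappa_2$ therefore stays within $(r-1)C$ levels of $A\cup A'$. By the choice of $R$, it stays in $\{C+1,\dots,H-C\}$.

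Consequently, following links from $\kappa_1$ and from $\kappa_2$ produces two copies $\Theta_1$ and $\Theta_2$ of $\Theta$. They have no cell in common, because $\kappa_1\neq\kappa_2$ and the links above any edge form a matching. They are the same for $\pi$ and $\pi'$, because $\Theta$ avoids $e$.

*The exchange.* Let $\omega$ be the vector of multiplicities, indexed by the pairs $(e',h)$. Call an edge of $\Theta$ *active* if at least one of its two copies has positive multiplicity. Let $\Gamma$ be the component of $j$ formed by the active edges, and call $\omega$ *good* if $\Gamma$ has no node of depth $r$. Edges are active independently, each with probability at most $2p$, and $\Theta$ has at most $\Delta^r$ nodes of depth $r$. So $\omega$ is good with probability at least $1-(2p\Delta)^r$.

For good $\omega$, obtain $\omega^*$ by exchanging the multiplicities of the two copies of each edge of $\Gamma$. Let $\tau$ be the permutation of cells that exchanges the two copies of each node of $\Gamma$. For other $\omega$, let $\omega^*=\omega$ and let $\tau$ be the identity.

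The vectors $\omega$ and $\omega^*$ have the same active edges and the same probability. Thus $\omega\mapsto\omega^*$ is an involution that preserves probabilities. Given $\omega$, the placement $\varphi\circ\tau$ is uniform. Hence $(\omega^*,\varphi\circ\tau)$ has the same law as $(\omega,\varphi)$.

*The two samples coincide.* Let $\omega$ be good. We claim that $(\pi,\omega,\varphi)$ and $(\pi',\omega^*,\varphi\circ\tau)$ give the same multiset of examples. All nodes of $\Gamma$ have depth less than $r$. So a link that meets a cell moved by $\tau$ is $(e,h_1)$, or $(e,h_2)$, or a copy of an edge of $\Theta$ that meets $\Gamma$. In the last case, if the link has positive multiplicity, then the edge belongs to $\Gamma$. This leaves three kinds of links to check.

- The two copies of an edge of $\Gamma$ exchange both their multiplicities and the contexts at their ends. Together, they give the same examples as before.
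- The links $(e,h_1)$ and $(e,h_2)$ keep their multiplicities, and their tails are not moved since $i\notin\Theta$. Their heads $\kappa_1,\kappa_2$ are exchanged once by the change of wiring and once by $\tau$, so they give the same examples.
- All other links of positive multiplicity are unaffected.

This proves the claim, and the two samples can be coupled so that they agree whenever $\omega$ is good. ∎

### 4.4 Wrong CP-nets have no good completion

In this subsection we fix $\boldsymbol s$ and $\varphi$, and errors refer to $\mathcal D_{\pi^{\boldsymbol s},\varphi}$. Within a given block, for a port $a=(i,\boldsymbol u)$, write
$$\boldsymbol x_\ell(a)=\boldsymbol u\,\varphi(i,\ell-|\boldsymbol u|_{\boldsymbol s}).$$
For $R+C\le\ell\le R+L$, the cell used here is at a middle level. So for $R+C\le\ell<R+L$, the definition of $\pi^{\boldsymbol s}$ shows that
$$\big(\boldsymbol x_{\ell+1}(a),\ \boldsymbol x_\ell(b)\big),\qquad(a,b)\in E,$$
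are examples of the distribution. We call this set of $|E|$ examples *layer $\ell$* of the block. The layers are disjoint, and their total probability is $(L-C)/(H-C)\ge1-\eta$.

The examples of a layer say that outcomes of index $\ell+1$ are better than outcomes of index $\ell$. We now measure how often a CP-net says the opposite.

**Definition 5.** *A CP-net $N$* reverses *layer $\ell$ of a block* with density $\rho$ *if there are a set $\Omega'\subseteq\Omega$ of size $\rho|\Omega|$ and an injection $\psi:\Omega'\to\Omega$ such that $\boldsymbol x_\ell(b)\succ_N\boldsymbol x_{\ell+1}(\psi(b))$ for all $b\in\Omega'$.*

**Proposition 6.** *If $N$ reverses the layers with average density at least $\bar\rho\ge0$, then $\mathrm{serr}(N)\ge\bar\rho^{\,2}/2-3\eta$.*

*Proof.* Let $\succ'$ be a completion of $N$, and consider a layer $\ell$ reversed with density $\rho$. Sort the ports $a$ according to the rank of $\boldsymbol x_{\ell+1}(a)$ in $\succ'$, from worst to best. Cut this list into $q$ equal intervals $S_1,\dots,S_q$, and let
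$$T_g=\{b\in\Omega':\psi(b)\notin S_1\cup\dots\cup S_g\}.$$
Since $\psi$ is injective, $|T_g|\ge\max(\rho-g\eta,0)\,|\Omega|$. For $a\in S_g$ and $b\in T_g$, we have
$$\boldsymbol x_\ell(b)\succ'\boldsymbol x_{\ell+1}(\psi(b))\succ'\boldsymbol x_{\ell+1}(a).$$
Thus every arc in $S_g\times T_g$ gives an example that $\succ'$ violates. These sets of arcs are disjoint. By item 2 of Proposition 3, the violated fraction of the layer is at least
$$\sum_{g=1}^q\big(\eta\max(\rho-g\eta,0)-\eta^2\big)\ \ge\ \int_0^1\max(\rho-\xi,0)\,d\xi-2\eta\ =\ \frac{\rho^2}2-2\eta .$$
By convexity, the average over the layers is at least $\bar\rho^{\,2}/2-2\eta$. The examples outside the layers have probability at most $\eta$, which gives the result. ∎

We apply this bound first to separable hypotheses, and then to arbitrary ones.

**Corollary 1.** *If $\boldsymbol t\in\{0,1\}^n$ differs from $\boldsymbol s$ on $w\ge1$ of the first $k$ attributes, then $\mathrm{serr}(N_{\boldsymbol t})\ge\frac12-\frac1{\sqrt w}-3\eta$.*

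*Proof.* Let $W$ be the set of these $w$ attributes. The subsets of $W$ can be partitioned into $\binom w{\lfloor w/2\rfloor}\le2^w/\sqrt w$ chains, in which each set is obtained from the previous one by adding one element [7].

For a port $b=(i,\boldsymbol u)$, consider the subset of $W$ on which $\boldsymbol u$ agrees with $\boldsymbol s$. Unless it is the last set of its chain, let $\psi(b)=(i,\boldsymbol u')$, where $\boldsymbol u'$ is obtained from $\boldsymbol u$ by flipping the attribute that the chain adds next. This defines an injection on a fraction at least $1-1/\sqrt w$ of the ports.

Since $|\boldsymbol u'|_{\boldsymbol s}=|\boldsymbol u|_{\boldsymbol s}+1$, the outcomes $\boldsymbol x_\ell(b)$ and $\boldsymbol x_{\ell+1}(\psi(b))$ have the same context. They form a swap on an attribute of $W$, and $N_{\boldsymbol t}$ prefers the first. So Proposition 6 applies with $\bar\rho=1-1/\sqrt w$. ∎

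**Corollary 2.** *Let $k=1$ and $q=1000$, and let $s$ be the secret bit and $\bar s=1-s$. If a CP-net $N$ prefers $\bar s\boldsymbol z$ to $s\boldsymbol z$ for at least half of the contexts $\boldsymbol z$ in the $G$ blocks, then $\mathrm{serr}(N)>1/40$.*

*Proof.* Call such a context *wrong*. In layer $\ell$ of a block, let $\Omega'$ consist of the ports $(i,\bar s)$ for which $\varphi(i,\ell)$ is wrong, and put $\psi(i,\bar s)=(i,s)$. This reverses the layer, with density equal to half the fraction of wrong contexts at level $\ell$ of the block.

The levels $\ell$ that index layers make up a fraction $(L-C)/H\ge1-2\eta$ of all levels. So the average density is at least $(1/2-2\eta)/2=1/4-\eta$. Proposition 6 gives $\mathrm{serr}(N)\ge1/32-4\eta>1/40$. ∎

## 5 Passive learning under strong consistency

We now pass from Poisson samples to samples of fixed size. To obtain the dependence on $\epsilon$, we also dilute the distribution with an uninformative example.

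For $0<\lambda\le1$, let $\mathcal D^\lambda_{\pi,\varphi}$ draw from $\mathcal D_{\pi,\varphi}$ with probability $\lambda$, and otherwise return the swap $(1\cdots11,\,1\cdots10)$. For $n>k$, this swap belongs to all the targets of Proposition 4. Hence $\mathcal D^\lambda_{\pi^{\boldsymbol s},\varphi}$ still defines a separable instance. The error bounds of Section 4.4 hold for it after multiplication by $\lambda$.

Keep $k$ and $q$ fixed, let $n$ and $K=K(n)$ tend to infinity, and set
$$p=\frac{2^{-3n/r}}{2\Delta}. \tag{2}$$
By (1), the distance in Proposition 5 is at most $d\,2^{-2n}$.

Draw from $\mathcal D^\lambda_{\pi,\varphi}$ a sequence whose length is Poisson with mean $\Lambda=pM/\lambda$. This sequence is a uniformly ordered union of a Poisson sample of intensity $p$ and an independent number of copies of the fixed swap. By Chebyshev's inequality, its length is below $\Lambda/2$ with probability at most $4/\Lambda$. Otherwise, for any $m\le\Lambda/2$, its first $m$ terms are $m$ independent examples. Comparing each $\pi^{\boldsymbol s}$ with one fixed wiring, we obtain the following.

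**Proposition 7.** *Suppose that $pM\to\infty$ and $m\le pM/(2\lambda)$. Draw $\varphi$ uniformly, and then $m$ independent examples from $\mathcal D^\lambda_{\pi^{\boldsymbol s},\varphi}$. The law of this sample is within total variation distance $o(1)$ of a law that does not depend on $\boldsymbol s$. The bound is uniform in $\boldsymbol s$, $\lambda$ and $m$.*

In particular, if the secret is uniformly random, then we may treat the learner's output as independent of it, at the cost of $o(1)$ in any probability that concerns only the secret and the output.

### 5.1 Learning from arbitrary examples

Take $K=q\lceil2^{n/2}\rceil$. Then $r$ and $H$ are both $\Theta(n)$, so by (2), $p$ is bounded below by a positive constant.

Group the contexts by their number of ones, and cut each group into as many blocks of size $KH$ as possible. At most $(n+1)KH=o(2^n)$ contexts are left over. So $GKH\ge2^{n-k-1}$ for large $n$, and (1) gives
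$$pM=\Omega(2^n), \tag{3}$$
with a constant that depends only on $k$ and $q$. We can now prove our two main lower bounds.

**Proposition 8.** *For every $\gamma\in(0,1/2)$, there is a constant $c>0$ such that the following holds for all large $n$. For every learner that receives at most $c\,2^n$ examples and outputs a separable CP-net $\widehat N$, there is a separable instance on which $\mathrm{serr}(\widehat N)>1/2-\gamma$ with probability at least $1-\gamma$.*

*Proof.* Choose $k$ and $q$ so that $e^{-k/8}<\gamma/2$ and $2/\sqrt k+3\eta<\gamma$, and let $\lambda=1$. By (3), Proposition 7 applies if $c$ is small enough. Draw $\boldsymbol s$ and $\varphi$ uniformly.

Let $w$ be the number of attributes, among the first $k$, on which the best outcome of $\widehat N$ differs from $\boldsymbol s$. If $\widehat N$ were independent of $\boldsymbol s$, then $w$ would be binomial with parameters $k$ and $1/2$. So $w\ge k/4$ with probability at least $1-e^{-k/8}-o(1)\ge1-\gamma$. In that event, Corollary 1 gives $\mathrm{serr}(\widehat N)>1/2-\gamma$, whatever the placement. By averaging, the same probability bound holds for some fixed $\boldsymbol s$ and $\varphi$. ∎

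A richer class of hypotheses does not remove the difficulty.

**Proposition 9.** *There is a constant $c>0$ such that the following holds for all large $n$ and all $\epsilon\in(0,1/40]$. For every learner that receives at most $c\,2^n/\epsilon$ examples and outputs a complete consistent CP-net $\widehat N$, possibly cyclic and of any size, there is a separable instance on which $\mathrm{serr}(\widehat N)>\epsilon$ with probability greater than $1/3$.*

*Proof.* Take $k=1$, $q=1000$ and $\lambda=40\epsilon$. By (3), Proposition 7 applies if $c$ is small enough. Draw $s$ and $\varphi$ uniformly.

Every CP-net orients each swap $(0\boldsymbol z,1\boldsymbol z)$, so it satisfies the hypothesis of Corollary 2 for at least one value of $s$. That hypothesis does not involve the placement. It therefore holds for $\widehat N$ and the actual secret with probability at least $1/2-o(1)$, and then $\mathrm{serr}(\widehat N)>\lambda/40=\epsilon$. We conclude by averaging over $s$ and $\varphi$. ∎

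Together with Section 3.2, these bounds determine the strong sample complexity. They also show that returning any strongly consistent member of the class is optimal up to a constant factor.

**Corollary 3.** *Let $\mathcal N$ be a class of complete acyclic binary CP-nets that contains the separable ones. Then $m_{\mathcal N}(\epsilon)=\Theta(2^n/\epsilon)$ for large $n$ and $\epsilon\le1/40$.*

*If $\mathcal N$ is the class of separable CP-nets and $\gamma\in(0,1/2)$ is fixed, the same estimate holds for all $\epsilon\le1/2-\gamma$, with constants depending on $\gamma$. On the other hand, $m_{\mathcal N}(1/2+\gamma)=O(1/\gamma^2)$.*

The first statement covers, for instance, forests and acyclic CP-nets with any given bound on the indegree.

The construction also shows that a hypothesis cannot be validated on a small test set. Choose $k$ and $q$ as in Proposition 8, and consider the secrets $1\cdots1$ and $0\cdots0$. The network $N_{1\cdots1}$ has strong error 0 for the first and greater than $1/2-\gamma$ for the second. Yet by Proposition 7, $c\,2^n$ examples distinguish the two cases only with advantage $o(1)$.

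### 5.2 Learning from examples of small width

Users find it easier to compare outcomes that differ on few attributes, and this is why [10] pays special attention to pairs of small width. We show that such a restriction makes strong consistency easy up to width 2, and no further.

Consider a separable instance of width at most 2, whose target $\succ$ completes $N_{\boldsymbol t^*}$, and let $N_{\boldsymbol t}$ be any separable CP-net. Let $U$ be the set of attributes on which $\boldsymbol t$ and $\boldsymbol t^*$ agree, and let $W$ be its complement. Let $f_U(\boldsymbol x)$ and $f_W(\boldsymbol x)$ count the attributes of $U$ and of $W$ on which $\boldsymbol x$ agrees with $\boldsymbol t$. Define $\succ'$ by comparing $(f_U,f_W)$ lexicographically and breaking ties according to the target. This is a completion of $N_{\boldsymbol t}$.

Take an example $(\boldsymbol x,\boldsymbol y)$ in the support such that $\boldsymbol y\not\succ_{N_{\boldsymbol t}}\boldsymbol x$. We claim that $\boldsymbol x\succ'\boldsymbol y$. This is clear if $\boldsymbol x\succ_{N_{\boldsymbol t}}\boldsymbol y$. Otherwise the outcomes differ on exactly two attributes $X$ and $Y$, where $\boldsymbol x$ agrees with $\boldsymbol t$ on $X$, and $\boldsymbol y$ agrees with $\boldsymbol t$ on $Y$. There are three cases.

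- If $X$ and $Y$ are both in $U$ or both in $W$, then the outcomes have equal counts, and the target breaks the tie in favor of $\boldsymbol x$.
- If $X\in U$ and $Y\in W$, then $f_U(\boldsymbol x)>f_U(\boldsymbol y)$.
- If $X\in W$ and $Y\in U$, then $\boldsymbol y$ agrees with $\boldsymbol t^*$ on both attributes. This is impossible, since $\boldsymbol x\succ\boldsymbol y$.

So $\succ'$ violates only those examples that $N_{\boldsymbol t}$ itself contradicts, and we have proved the following.

**Proposition 10.** *On a separable instance of width at most 2, every separable CP-net $N$ satisfies $\mathrm{serr}(N)=\mathrm{werr}(N)$.*

An example $(\boldsymbol x,\boldsymbol y)$ is weakly consistent with $N_{\boldsymbol t}$ exactly when $\boldsymbol t$ agrees with $\boldsymbol x$ on some attribute where $\boldsymbol x$ and $\boldsymbol y$ differ. This is the clause used in [10,15], and here it has at most two literals. A weakly consistent separable network can thus be found by solving 2-SAT. Propositions 1 and 10 give the next result.

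**Corollary 4.** *On separable instances of width at most 2, a separable CP-net of strong error at most $\epsilon$ can be found with probability at least $1-\delta$, in polynomial time, from $\lceil(n\ln2+\ln(1/\delta))/\epsilon\rceil$ examples.*

For width 3, we return to Section 4 with smaller blocks. Take $K=q\lceil\sqrt n\rceil$, so that $r=\Theta(\log n)$ and $KH=O(\sqrt n\log n)$. Set aside $KH$ context attributes. For each assignment to the other context attributes, form the block of those contexts that extend it and have exactly one 1 among the attributes set aside.

There are $G=2^{n-k-KH}$ blocks. Two contexts of the same block differ on two attributes, so all examples have width at most $k+2$. By (1) and (2),
$$pM\ge2^{\,n-O(n/\log n)} .$$
The proofs of Propositions 8 and 9 use the choice of blocks only through (3). Replacing (3) by this estimate, and recalling that Proposition 9 uses $k=1$, we obtain our last result.

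**Proposition 11.** *Proposition 9 holds with instances of width at most 3 if the bound $c\,2^n/\epsilon$ is replaced by $2^{\,n-c'n/\log n}/\epsilon$, for an absolute constant $c'$. Likewise, Proposition 8 holds with instances whose width is bounded in terms of $\gamma$ alone if $c\,2^n$ is replaced by $2^{\,n-c'n/\log n}$, for a constant $c'$ depending on $\gamma$.*

## 6 Conclusion and open problems

For separable CP-nets, weak and strong consistency give rise to decision problems of the same complexity, but to very different learning problems. Under an unknown distribution, weak consistency generalizes from a number of examples linear in the number of attributes. Strong consistency needs a number linear in the number of outcomes, even though the hypothesis has only $n$ bits and the data contain no noise. A polynomial guarantee therefore requires queries or an additional assumption, and a bound on the width of the examples is sufficient only when it is at most 2.

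Several questions remain. For width 3 and small constant $\epsilon$, our bounds are $2^{n-O(n/\log n)}$ and $O(2^n)$, and we do not know which is closer to the truth. For unrestricted hypotheses we have not optimized the constant $1/40$, and it would be interesting to find the exact error at which exponential samples become necessary. Finally, our construction hides the distribution as well as the target. We do not know whether $\Omega(2^n/\epsilon)$ examples are still needed when the learner knows the distribution of the unordered pairs in advance, and has to discover only how the user orders them.
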